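\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
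\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Error Bounds for the Complex-Coordinate FMM]{Multi-level Error Bounds for the Complex-Coordinate Fast Multipole Method with Arbitrary Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Complex scaling leads to kernel sums over points of the form $\bp+i\psi(\bp)$. Goodwill, Greengard, Hoskins, Rachh and Wang adapted the fast multipole method (FMM) to these sums. For componentwise monotone $\psi$ with Lipschitz constant $L<1$, they proved that a single truncated expansion converges with the classical factor multiplied by $\chi(L)=(L/2+\sqrt{1+L^2/4})^2$. We extend this theorem to every $L$ and every cocoercive $\psi$, for the Laplace and Helmholtz kernels in two and three dimensions. Building the tree on a fixed combination of the real and imaginary parts lowers $\chi(L)$ to $L+\sqrt{1+L^2}$, which is optimal in the worst case among bi-Lipschitz tree coordinates. Our bounds assume exact arithmetic and expansion centers on the deformed space. They hold at every degree and wavenumber, and they cover the multi-level algorithm with all translations truncated. For equal multipole and local degrees this requires a stronger separation condition, without which the algorithm can diverge. Under that condition, and with sampling radii that are suitable multiples of the box size, we also bound the error of the quadrature-based point-and-shoot method for the 3-D Helmholtz kernel. Those authors left this problem open even for real coordinates.
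\end{abstract}

\maketitle

\section{Introduction}

Integral equations for scattering from an infinite interface have slowly decaying solutions, so the interface cannot simply be cut off. \emph{Complex scaling} \cite{BFP,EGHJR,LLQ} moves each point $\bp$ to $\bp+i\psi(\bp)$ and makes outgoing waves decay exponentially. A steeper deformation allows a shorter interface. The discretized equations are dense, and an iterative solver needs a fast way to sum the analytically continued Green's function. Goodwill, Greengard, Hoskins, Rachh and Wang \cite{GGHRW} supplied one by carrying the fast multipole method (FMM) \cite{GR} over to complex points, with a tree built on their real parts. Their main estimates concern componentwise monotone deformations with Lipschitz constant $L<1$. They show that the classical convergence factor $r/R$ of a multipole or local expansion grows by at most
\[
\chi(L)=\bigl(L/2+\sqrt{1+L^2/4}\bigr)^2 .
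\]

That analysis leaves several cases untreated. It excludes steep deformations and radial ones. Its Helmholtz estimates hold only for sufficiently large degree. Its translation theorems start from untruncated expansions, whereas a computation truncates at every step. Finally, its 3-D Helmholtz translations use a quadrature-based form of the point-and-shoot method \cite{WH}, whose error analysis is posed in \cite[Section 5.3]{GGHRW} as an open problem even for real points. More is known about other parts of the real-coordinate FMM. Truncated addition theorems are studied in \cite{AP,CC}, diagonal translation operators in \cite{KSC}, and composed Laplace translations in \cite{PSS,WK}. Meng \cite{Meng2,Meng3} bounds the error of multi-level Helmholtz algorithms with analytic translation operators. We know of no corresponding multi-level estimate for complex points.

This paper makes three contributions. First, we prove the expansion estimates for every $L$, for the larger class of cocoercive deformations, and with explicit constants at every degree and wavenumber. A linear change of the coordinates used to build the tree replaces $\chi(L)$ by
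\[
\Lambda(L)=L+\sqrt{1+L^2}
\]
(Lemma~\ref{lem:charts} and Theorem~\ref{thm:one}). This number is smaller for every $L>0$, grows like $2L$ instead of $L^2$, and is optimal in the worst case (Theorem~\ref{thm:opt}). Second, we bound the error of the fully truncated algorithm by an expression that does not involve the number of translations (Theorem~\ref{thm:m2l}). For equal multipole and local degrees a second convergence factor appears. We show that it is attained, and that it can cause divergence when the criterion of \cite{GGHRW} is met. A proportionally larger multipole degree removes it. Third, when both factors are below one, we prove an error bound for the 3-D Helmholtz point-and-shoot algorithm with specified sampling radii, for real and complex points (Theorem~\ref{thm:ps}). The main tool is a family of norms in which truncation is a contraction and the norm of a complex translation is explicitly controlled.

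\section{Background}

\subsection{Kernel sums}
Let $d\in\{2,3\}$ and let $\kappa\ge0$ be the wavenumber. The dot product on $\C^d$ is bilinear, and $\rho_z=\sqrt{\bz\cdot\bz}$ is the principal root. We normalize the Green's functions as
\[
G(\bz)=\begin{cases}
e^{i\kappa\rho_z}/\rho_z,& d=3,\\
\frac{i\pi}{2}H^{(1)}_0(\kappa\rho_z),& d=2,\ \kappa>0,\\
-\log\rho_z,& d=2,\ \kappa=0.
\end{cases}
\]
The task is to evaluate $u(\bx)=\sum_jG(\bx-\by_j)\sigma_j$. The FMM is linear, so we state our estimates for one target $\bx$ and one unit source $\by$. Bounds for $u$ follow by summing against $|\sigma_j|$. All computations are assumed to be in exact arithmetic.

\subsection{The complex-coordinate FMM}
The FMM stores multipole and local expansions at the centers of the boxes of a tree. It moves them with multipole-to-multipole (M2M), multipole-to-local (M2L) and local-to-local (L2L) operators, whose matrices are analytic functions of the offset between the centers. Until Section~\ref{sec:ps}, a \emph{translation} takes an expansion of finite degree, re-expands it exactly about a new center, and discards the terms above a prescribed degree.

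The estimates of \cite[Sections 4 and 5]{GGHRW} assume that $\psi(\bp)=(\psi_j(p_j))_j$ with $0\le\psi_j'\le L<1$. Suppose that the real parts of the source and the target are at distances at most $r$ and at least $R$ from the real part of the center, and that $\theta=\chi(L)r/R<1$. For the 3-D Laplace kernel, the error of the degree-$P$ multipole expansion is then at most
\begin{equation}\label{eq:old}
\frac{\sqrt{\chi(L)}}{R}\,\frac{\theta^{P+1}}{1-\theta}.
\end{equation}
The same rate is obtained there for local expansions and for the other kernels.

\section{Analytic preliminaries}

\subsection{Notation for complex vectors}
We write $|\cdot|$ for the Euclidean norm, $\Sph$ for the unit sphere in $\R^d$, and $\mu$ for the uniform probability measure on $\Sph$. By extracting a phase that makes $\bz\cdot\bz$ nonnegative, any $\bz\in\C^d$ can be written as
\begin{equation}\label{eq:normal}
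\bz=e^{i\phi}(a\be+ib\be'),\qquad a\ge b\ge0,
\end{equation}
with $\be,\be'$ real and orthonormal. Here $a^2+b^2=|\bz|^2$ and $a^2-b^2=|\bz\cdot\bz|$.

\begin{definition}[Lie norm]
We set $\|\bz\|_\pm=a\pm b$ and $\|\bz\|_*=a=\max_{\bv\in\Sph}|\bz\cdot\bv|$.
\end{definition}

The quantities $\|\cdot\|_+$ and $\|\cdot\|_*$ are the classical Lie norm and its dual \cite{Mor}. In three dimensions, $\|\bz\|_\pm$ are the singular values of the Pauli matrix used in \cite{GGHRW}. The following facts are standard, and we include short proofs.

\begin{lemma}\label{lem:lie}
\begin{enumerate}
\item[(i)] $\|\bz\|_+\|\bz\|_-=|\bz\cdot\bz|$ and $\|\bz\|_+=\max\{|\bz\cdot\bxi|:\|\bxi\|_*\le1\}$. In particular, $\|\cdot\|_+$ is a norm.
\item[(ii)] If $\bz=\alpha\bp+\alpha'\bq$ with $\bp,\bq\in\R^d$ and $\alpha,\alpha'\in\C$, then
\[
|\alpha\bp|-|\alpha'\bq|\le\|\bz\|_-\le\|\bz\|_+\le|\alpha\bp|+|\alpha'\bq| .
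\]
\item[(iii)] A homogeneous polynomial $Y$ of degree $n$ satisfies $|Y(\bz)|\le\|\bz\|_+^n\max_\Sph|Y|$.
\item[(iv)] If $\bt\cdot\bt\ne0$, there is $Q_t\in SO(d,\C)$ with $\bt=\rho_tQ_t\be_d$ such that $Q_t^{\pm1}$ have operator norm at most $\gamma_t=(\|\bt\|_+/\|\bt\|_-)^{1/2}$, both for $\|\cdot\|_+$ and for $\|\cdot\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:normal}, $|\bz\cdot\bxi|\le(a+b)\|\bxi\|_*$, with equality at $\bxi=\be-i\be'$. This gives (i). If $\bz$ lies in the complex span of a real plane with orthonormal coordinates $(z_1,z_2)$, then \eqref{eq:normal} also gives
\begin{equation}\label{eq:plane}
\{\|\bz\|_+,\|\bz\|_-\}=\{|z_1+iz_2|,|z_1-iz_2|\}.
\end{equation}
Part (ii) follows by taking a plane through $\bp$ and $\bq$. On such a complexified plane, $Y$ is a polynomial in $z_1\pm iz_2$. Where both variables have modulus one, $\bz$ is a unimodular multiple of a real unit vector. The maximum principle on the bidisc gives (iii).

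For (iv), write $\bt=\rho_t(\be\cosh\eta+i\be'\sinh\eta)$ with $e^\eta=\gamma_t$. Define $Q\in SO(d,\C)$ by
\[
Q\be=\be\cosh\eta+i\be'\sinh\eta,\qquad Q\be'=\be'\cosh\eta-i\be\sinh\eta,
\]
and as the identity on the orthogonal complement. For $\bv\in\Sph$, the real and imaginary parts of $Q^{\pm1}\bv$ have lengths at most $\cosh\eta$ and $\sinh\eta$. Hence $\|Q^{\pm1}\bv\|_+\le e^\eta$. The bound for $\|\cdot\|_+$ follows from \eqref{eq:normal}, and the bound for $\|\cdot\|_*$ by duality. Compose $Q$ with a real rotation taking $\be_d$ to $\be$.
\end{proof}

\subsection{Properties of special functions}
Let $\cH_n$ be the space of homogeneous harmonic polynomials of degree $n$, and let $N_n$ be its dimension. Let $Z_n$ be the Chebyshev polynomial if $d=2$ and the Legendre polynomial if $d=3$. For $Y\in\cH_n$ and $\bom\in\C^d$ with $\bom\cdot\bom=1$,
\begin{equation}\label{eq:repro}
Y(\bom)=N_n\int_\Sph Z_n(\bom\cdot\bv)Y(\bv)\dd\mu(\bv).
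\end{equation}
Put $\alpha_0^-=0$, $\alpha_n^-=n/(2n+d-2)$ for $n\ge1$, and $\alpha_n^+=1-\alpha_n^-$. Then
\begin{equation}\label{eq:rec}
xZ_n=\alpha_n^+Z_{n+1}+\alpha_n^-Z_{n-1},\qquad N_n\alpha_n^+=N_{n+1}\alpha_{n+1}^- .
\end{equation}
For $n\ge1$, the leading coefficient $k_n$ of $Z_n$ is $2^{n-1}$ if $d=2$ and $(2n-1)!!/n!$ if $d=3$, and $k_0=1$. The zeros lie symmetrically in $(-1,1)$. Factoring $Z_n$ therefore gives, for $x\ge1$ and $0<\vartheta\le1$,
\begin{equation}\label{eq:Z}
k_n(x-1)^n\le Z_n(x)\le k_nx^n,\qquad Z_n(x)\le\vartheta^nZ_n(x/\vartheta),\qquad \vartheta^nZ_n(x)\le Z_n(1+\vartheta x).
\end{equation}

Hobson's formula \cite{Hob} states that $Y(\nabla)G(\bz)=Y(\bz)(\rho^{-1}\partial_\rho)^nG$ for $Y\in\cH_n$. Writing $h_n=h_n^{(1)}$, for $\kappa>0$ it reads
\begin{equation}\label{eq:hobson}
Y(\nabla)G(\bz)=(i\kappa)^nY(\bz/\rho_z)\times
\begin{cases}\kappa\, i^{n+1}h_n(\kappa\rho_z),&d=3,\\ \frac\pi2 i^{n+1}H_n^{(1)}(\kappa\rho_z),&d=2.\end{cases}
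\end{equation}
For $z\neq0$ with $0\le\arg z<\pi/2$ we have
\begin{equation}\label{eq:hankel}
\begin{aligned}
i^{n+1}h_n(z)&=\frac{e^{iz}}z\int_0^\infty e^{-s}Z_n(1+is/z)\dd s &&(d=3),\\
\frac\pi2i^{n+1}H^{(1)}_n(z)&=e^{iz}\int_0^\infty\frac{e^{-s}Z_n(1+is/z)}{\sqrt{s(s-2iz)}}\dd s &&(d=2).
\end{aligned}
\end{equation}
These follow from \cite[10.54.3 and 10.32.9]{DLMF} by a change of variable and analytic continuation. The next lemma is needed only in Section~\ref{sec:ps}.

\begin{lemma}\label{lem:bessel}
Let $x,\kappa>0$ and $a_n=x^n/(2n+1)!!$. With all Bessel functions evaluated at $x$,
\begin{equation}\label{eq:hbound}
\frac{(2n-1)!!}{x^n}\le x|h_n|\le e^x\frac{(2n-1)!!}{x^n}.
\end{equation}
Moreover, there is an absolute constant $C$ such that for all $n,l\ge0$,
\begin{equation}\label{eq:mbound}
m_{nl}:=\frac{j_nj_l+\kappa^2j_n'j_l'}{j_n^2+\kappa^2(j_n')^2}
\quad\text{satisfies}\quad
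|m_{nl}|\le C(\kappa+\kappa^{-1})^2(l+1)e^{2x}\frac{a_l}{a_n}.
\end{equation}
\end{lemma}

\begin{proof}
The function $x^2|h_n|^2$ is a polynomial in $x^{-2}$ with positive coefficients and top term $((2n-1)!!)^2x^{-2n}$ \cite[\S10.49(iv)]{DLMF}. This gives the lower bound. The upper bound follows from \eqref{eq:hankel}, since $|Z_n(1+is/x)|\le Z_n(1+s/x)\le k_n(1+s/x)^n$ and
\begin{equation}\label{eq:gamma}
\int_0^\infty e^{-s}(x+s)^n\dd s\le e^xn! .
\end{equation}

Poisson's integral gives $|j_n|\le a_n$ and $j_n\ge(1-x^2/6)a_n$. From $xj_n'=nj_n-xj_{n+1}$ we get $|xj_n'|\le(n+x^2/3)a_n$. Suppose that $x\le1$. If $n\ge1$, then $j_n$ and $xj_n'$ are at least $a_n/2$, and $m_{nl}$ is a convex combination of $j_l/j_n$ and $j_l'/j_n'$. If $n=0$, we use $j_0\ge5/6$ and $|j_0'|\le x/3$. In both cases \eqref{eq:mbound} follows.

Suppose that $x\ge1$. By \eqref{eq:hbound} and $xh_n'=nh_n-xh_{n+1}$, we have $x(|h_n|+|xh_n'|)\le2e^x/a_n$. The Wronskian $j_nh_n'-j_n'h_n=i/x^2$ then gives $(j_n^2+(xj_n')^2)^{1/2}\ge e^{-x}a_n/2$. By the Cauchy--Schwarz inequality,
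\[
|m_{nl}|\le\Bigl(\frac{j_l^2+(\kappa j_l')^2}{j_n^2+(\kappa j_n')^2}\Bigr)^{1/2}
\le\max\Bigl\{\frac\kappa x,\frac x\kappa\Bigr\}\,2e^x\Bigl(1+l+\frac{x^2}3\Bigr)\frac{a_l}{a_n},
\]
which implies \eqref{eq:mbound}.
\end{proof}

\subsection{Signatures}
As in diagonal forms of the FMM \cite{Rok}, we encode an expansion by a function of the wave vector, called its \emph{signature}. Here the wave vector ranges over the complex quadric
\[
\Sigma=\{\bxi\in\C^d:\bxi\cdot\bxi=-\kappa^2\},
\]
on which $\|\bxi\|_*\ge\kappa$. Let $T_{\ba}$ be multiplication by $e^{\bxi\cdot\ba}$. If $\kappa=0$, let $\Pi_P$ be Taylor truncation at degree $P$. If $\kappa>0$, write $f(i\kappa\bom)=\sum_nf^{(n)}(\bom)$ with $f^{(n)}\in\cH_n$, and let $\Pi_P$ keep the terms with $n\le P$.

\begin{definition}[Signature norms]
For $Y\in\cH_n$ and $\lambda\ge\kappa>0$, we set
\[
[Y]=N_n\sup\Bigl\{\Bigl|\int_\Sph YY'\dd\mu\Bigr|:Y'\in\cH_n,\ \max_\Sph|Y'|\le1\Bigr\},\qquad
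\|f\|_\lambda=\sum_{n\ge0}[f^{(n)}]\,Z_n(\lambda/\kappa).
\]
\end{definition}

We consider only series for which all these norms are finite. Note that $\|1\|_\lambda=1$.

\begin{lemma}\label{lem:norm}
Let $\lambda\ge\kappa>0$, $0<\vartheta\le1$ and $\ba\in\C^d$.
\begin{enumerate}
\item[(i)] If $\bxi\in\Sigma$ and $\|\bxi\|_*\le\lambda$, then $|f(\bxi)|\le\|f\|_\lambda$. In particular, $\max_\Sph|Y|\le[Y]$.
\item[(ii)] $\|(\bxi\cdot\ba)f\|_\lambda\le\lambda\|\ba\|_+\|f\|_\lambda$, and hence $\|T_{\ba}f\|_\lambda\le e^{\lambda\|\ba\|_+}\|f\|_\lambda$.
\item[(iii)] $\|\Pi_Pf\|_\lambda+\|f-\Pi_Pf\|_\lambda=\|f\|_\lambda$, and
\[
\|f-\Pi_Pf\|_\lambda\le\vartheta^{P+1}\|f\|_{\lambda/\vartheta},\qquad \|\Pi_Pf\|_\lambda\le\vartheta^{-P}\|f\|_{\kappa+\vartheta\lambda}.
\]
\item[(iv)] $\|f\circ Q_t^{\pm1}\|_\lambda\le\|f\|_{\gamma_t\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\bom=\bxi/(i\kappa)=\be\cosh\eta+i\be'\sinh\eta$, so that $\cosh\eta\le\lambda/\kappa$. For $\bv\in\Sph$, the number $\bom\cdot\bv$ lies in the closed ellipse with semi-axes $\cosh\eta$ and $\sinh\eta$. There $|Z_n|\le Z_n(\cosh\eta)$, because $Z_n$ is a nonnegative combination of Chebyshev polynomials. Now \eqref{eq:repro} gives $|f^{(n)}(\bom)|\le[f^{(n)}]Z_n(\lambda/\kappa)$.

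(ii) By \eqref{eq:normal}, it suffices to treat $\ba\in\Sph$. For $Y\in\cH_n$ we have $(\bom\cdot\ba)Y=B^+Y+B^-Y$ on $\Sph$, where $B^\pm Y\in\cH_{n\pm1}$ and $B^-Y=\partial_{\ba}Y/(2n+d-2)$, with $B^-Y=0$ if $n=0$. We first show that
\begin{equation}\label{eq:sup}
\max_\Sph|B^\pm Y|\le\alpha_n^\pm\max_\Sph|Y| .
\end{equation}
For $B^-$ this is Kellogg's inequality \cite{Kel}, and one argument gives both signs. The case $n=0$ is clear. Otherwise, fix $\bom\in\Sph$ and write $\ba=\bom\cos\phi+\be\sin\phi$ with $\be\in\Sph$ orthogonal to $\bom$. At $\bom$,
\[
B^-Y=\frac{nY\cos\phi+\partial_{\be}Y\sin\phi}{2n+d-2},\qquad
B^+Y=\frac{(n+d-2)Y\cos\phi-\partial_{\be}Y\sin\phi}{2n+d-2}.
\]
The Bernstein--Szeg\H o inequality \cite[Section 5.1]{BE} states that $(p')^2+n^2p^2\le n^2\max|p|^2$ for a real trigonometric polynomial $p$ of degree at most $n$. Apply it to the real part of each unimodular multiple of $Y$, on the great circle through $\bom$ and $\be$. It gives $|nY\cos\phi\pm\partial_{\be}Y\sin\phi|\le n\max_\Sph|Y|$, and \eqref{eq:sup} follows.

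For $Y'\in\cH_{n\pm1}$ we have $\int(B^\pm Y)Y'\dd\mu=\int Y(B^\mp Y')\dd\mu$. Thus \eqref{eq:sup} and \eqref{eq:rec} give
\[
[B^\pm Y]\le\frac{N_{n\pm1}\alpha^\mp_{n\pm1}}{N_n}[Y]=\alpha_n^\pm[Y].
\]
By the recurrence in \eqref{eq:rec}, multiplication by $\bom\cdot\ba$ therefore has norm at most $\lambda/\kappa$. Since $\bxi=i\kappa\bom$, this proves (ii).

(iii) This follows from the definition and \eqref{eq:Z}.

(iv) The identity $\int(Y\circ Q)Y'\dd\mu=\int Y(Y'\circ Q^{-1})\dd\mu$ holds for real rotations, and hence for complex ones. Lemma~\ref{lem:lie}(iii) and (iv) then give $[Y\circ Q_t^{\pm1}]\le\gamma_t^n[Y]$. Finally, $\gamma_t^nZ_n(x)\le Z_n(\gamma_tx)$ by \eqref{eq:Z}.
\end{proof}

The next lemma shows that any number of intermediate truncations obey the same bound as a single one.

\begin{lemma}[Repeated truncation]\label{lem:chain}
Let $\kappa\ge0$ and $f=\Pi_{P_0}T_{\ba_0}\cdots\Pi_{P_m}T_{\ba_m}1$, where $P_k\ge P\ge0$ and $\sum_k\|\ba_k\|_+\le A$. For $\bxi\in\Sigma$ and $\lambda=\|\bxi\|_*$,
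\begin{equation}\label{eq:chain}
\bigl|e^{\bxi\cdot(\ba_0+\dots+\ba_m)}-f(\bxi)\bigr|\le\sum_{n>P}\frac{(\lambda A)^n}{n!}.
\end{equation}
If $P_0=P$, then also $|f(\bxi)|\le\vartheta^{-P}e^{(\kappa+\vartheta\lambda)A}$ for $0<\vartheta\le1$.
\end{lemma}

\begin{proof}
Let $X_k$ be multiplication by $\bxi\cdot\ba_k$, and expand each exponential. For a multi-index $(n_0,\dots,n_m)$ we must compare
\[
F=X_0^{n_0}\cdots X_m^{n_m}1\qquad\text{and}\qquad \tilde F=\Pi_{P_0}X_0^{n_0}\cdots\Pi_{P_m}X_m^{n_m}1 .
\]
They coincide if $\sum n_k\le P$. We claim that $|F(\bxi)-\tilde F(\bxi)|\le\prod_k(\lambda\|\ba_k\|_+)^{n_k}$ in all cases. If $\kappa=0$, this holds because $\tilde F$ is $F$ or $0$. If $\kappa>0$, build $F$ and $\tilde F$ from right to left and follow the quantity $\|\tilde F\|_\lambda+\|F-\tilde F\|_\lambda$, which starts at $1$. By Lemma~\ref{lem:norm}(ii), applying $X_k$ to both functions multiplies it by at most $\lambda\|\ba_k\|_+$. By the identity in Lemma~\ref{lem:norm}(iii), truncating $\tilde F$ does not increase it. Lemma~\ref{lem:norm}(i) proves the claim. Dividing by $\prod n_k!$ and summing gives \eqref{eq:chain}.

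For $\kappa>0$, the last assertion follows from Lemma~\ref{lem:norm}(i)--(iii). For $\kappa=0$, it follows from $|f(\bxi)|\le\sum_{n\le P}(\lambda A)^n/n!$.
\end{proof}

\section{Error estimates in two and three dimensions}

\subsection{Geometric assumptions}

\begin{assumption}\label{ass}
Sources, targets and expansion centers lie in $V=\{\bp+i\psi(\bp):\bp\in\R^d\}$, where $\psi:\R^d\to\R^d$ is \emph{cocoercive}: for some $0\le L<\infty$ and all $\bp,\bp'\in\R^d$,
\begin{equation}\label{eq:coco}
|\psi(\bp)-\psi(\bp')|^2\le L\,(\psi(\bp)-\psi(\bp'))\cdot(\bp-\bp').
\end{equation}
\end{assumption}

This assumption is in force from now on. A componentwise map with $0\le\psi_j'\le L$ satisfies \eqref{eq:coco} term by term. By the Baillon--Haddad theorem \cite{BH}, so does any $L$-Lipschitz gradient of a convex function. An example is the radial scaling $\psi(\bp)=\varphi(|\bp|)\bp/|\bp|$ with $\varphi(0)=0$ and $0\le\varphi'\le L$.

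\begin{definition}[Chart]
A \emph{chart of distortion $K$} is a bijection $\Phi:V\to\R^d$ such that $\dist(\bz,\bz'):=|\Phi(\bz)-\Phi(\bz')|$ satisfies
\[
K^{-1/2}\dist(\bz,\bz')\le\|\bz-\bz'\|_-\le\|\bz-\bz'\|_+\le K^{1/2}\dist(\bz,\bz').
\]
\end{definition}

\begin{lemma}\label{lem:charts}
\begin{enumerate}
\item[(i)] The map $\Phi(\bz)=\Re\bz$ is a chart of distortion $\chi(L)$.
\item[(ii)] The map
\begin{equation}\label{eq:minty}
\Phi(\bz)=\frac{\Re\bz+\tau\Im\bz}{(1+L^2)^{1/4}},\qquad\tau=\frac{L}{1+\sqrt{1+L^2}},
\end{equation}
is a chart of distortion $\Lambda(L)$, and $\Lambda(L)<\chi(L)$ for $L>0$.
\item[(iii)] If $\bt\ne0$ is a difference of two points of $V$, then $G$ is holomorphic near $\bt$ and $0\le\arg\rho_t<\pi/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bt=\bp+i\bq$ be a difference of points of $V$, so that $|\bq|^2\le L\,\bp\cdot\bq$. Equivalently, $\bv=\bq-\frac L2\bp$ satisfies $|\bv|\le\frac L2|\bp|$. Apply Lemma~\ref{lem:lie}(ii) to $\bt=(1+iL/2)\bp+i\bv$. Since $\sqrt{1+L^2/4}\pm L/2=\chi(L)^{\pm1/2}$, this proves (i).

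For (ii), note that $L=2\tau/(1-\tau^2)$ and $(1-i\tau)\bt=(\bp+\tau\bq)+i(\bq-\tau\bp)$. Expanding the squares gives
\[
\tau^2|\bp+\tau\bq|^2-|\bq-\tau\bp|^2=(1-\tau^4)(L\,\bp\cdot\bq-|\bq|^2)\ge0 .
\]
Lemma~\ref{lem:lie}(ii) therefore yields
\[
\frac{1-\tau}{\sqrt{1+\tau^2}}\,|\bp+\tau\bq|\le\|\bt\|_-\le\|\bt\|_+\le\frac{1+\tau}{\sqrt{1+\tau^2}}\,|\bp+\tau\bq| .
\]
These are the required inequalities, since $\frac{1+\tau^2}{1-\tau^2}=\sqrt{1+L^2}$ and $\frac{1+\tau}{1-\tau}=\Lambda(L)$. The map $\bp\mapsto\bp+\tau\psi(\bp)$ differs from $(1+\tau L/2)\bp$ by a map with Lipschitz constant at most $\tau L/2$. By the contraction principle it is a bijection. Finally, $\log\Lambda(L)=\operatorname{arsinh}L<2\operatorname{arsinh}(L/2)=\log\chi(L)$ for $L>0$.

For (iii), we have $\Im(\bt\cdot\bt)=2\bp\cdot\bq\ge0$. If equality holds, then $\bq=0$ and $\bt\cdot\bt>0$.
\end{proof}

The chart \eqref{eq:minty} is Minty's parametrization of a monotone graph \cite{Min}, with the parameter adapted to $L$. From now on we fix a chart of distortion $K$. Note that $\gamma_t\le\sqrt K$ for every nonzero difference $\bt$ of points of $V$.

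\subsection{A plane-wave representation}
The next lemma is the Sommerfeld--Weyl integral, familiar from real-coordinate FMMs \cite{GHRW}. We take it along the path of steepest descent and orient it by a complex rotation. In all integrals over $\Sigma$, we write $\lambda=\|\bxi\|_*$.

\begin{lemma}\label{lem:pw}
Let $\bc,\bc'\in V$ satisfy $\dist(\bc,\bc')\ge S>0$, and let $\bt=\bc-\bc'$. There is a measure $\nu_t$ on $\Sigma$ such that
\begin{equation}\label{eq:moments}
\int\lambda^n\dd|\nu_t|\le n!\Bigl(\frac{\sqrt K}{S}\Bigr)^n\times
\begin{cases}e^{\kappa S}/|\rho_t|,&d=3,\ n\ge0,\\ 2^{1/4}e^{2\kappa S}/n,&d=2,\ n\ge1,\end{cases}
\end{equation}
and with the following property. Write $\langle F\rangle_{\bt}=\int F\dd\nu_t$, except that for the 2-D Laplace kernel $\langle F\rangle_{\bt}=F(0)G(\bt)+\int(F-F(0))\dd\nu_t$. If $f$ is a polynomial and $\bz,\bz'\in V$ satisfy $K(\dist(\bz,\bc)+\dist(\bz',\bc'))<S$, then
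\begin{equation}\label{eq:pw}
f(\nabla)G(\bz-\bz')=\langle T_{\bz-\bz'-\bt}f\rangle_{\bt}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\rho_t$. For $s>0$ and $\bv\in\Sph$ orthogonal to $\be_d$, put
\[
\bxi=Q_t(\zeta\be_d+\zeta'\bv),\qquad\zeta=i\kappa-s/\rho,\qquad(\zeta')^2=-\kappa^2-\zeta^2 .
\]
To integrate against $\nu_t$, average over $\bv$ and then integrate in $s$ with the weight $e^{i\kappa\rho-s}/\rho$ if $d=3$, or $e^{i\kappa\rho-s}/\sqrt{s(s-2i\kappa\rho)}$ if $d=2$.

We first prove \eqref{eq:moments}. Squaring both sides shows that $|\zeta+i\zeta'|+|\zeta-i\zeta'|=|\zeta+i\kappa|+|\zeta-i\kappa|$. By \eqref{eq:plane} and Lemma~\ref{lem:lie}(iv),
\[
\lambda\le\gamma_t\Bigl(\kappa+\frac s{|\rho|}\Bigr)=\gamma_t\kappa+\frac{s}{\|\bt\|_-}\le\frac{\sqrt K}S(X+s),\qquad X=\frac{\gamma_t\kappa S}{\sqrt K}.
\]
Here $X\le\kappa S$ and $X\le\kappa|\rho|$. Also $|e^{i\kappa\rho}|\le1$, by Lemma~\ref{lem:charts}(iii). The case $d=3$ now follows from \eqref{eq:gamma}. For $d=2$, we use $|s-2i\kappa\rho|^2\ge s^2+4X^2\ge(s+2X)^2/2$. Substitute $v=\sqrt{s(s+2X)}$, for which $v\le s+X\le v+X$. Then
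\[
\int_0^\infty\frac{e^{-s}(X+s)^n}{\sqrt{s(s+2X)}}\dd s=\int_0^\infty e^{-s}(X+s)^{n-1}\dd v
\le e^X\int_0^\infty e^{-v}(X+v)^{n-1}\dd v\le e^{2X}(n-1)! ,
\]
which completes the proof of \eqref{eq:moments}.

For $Y\in\cH_n$, averaging $Y\circ Q_t$ about the axis $\be_d$ produces a zonal harmonic. Hence the average of $Y(\bxi)$ over $\bv$ is $(i\kappa)^nY(\bt/\rho)Z_n(1+is/(\kappa\rho))$ if $\kappa>0$, and $Y(\bt/\rho)k_n(-s/\rho)^n$ if $\kappa=0$. It follows that $\langle Y\rangle_{\bt}=Y(\nabla)G(\bt)$. For $\kappa>0$ we use \eqref{eq:hobson} and \eqref{eq:hankel}. For $\kappa=0$ we integrate the power of $s$ and use Hobson's formula. Modulo $\bxi\cdot\bxi+\kappa^2$, every polynomial is a sum of such $Y$, so the identity holds for all polynomials.

By \eqref{eq:moments}, the function $\ba\mapsto\langle T_{\ba}f\rangle_{\bt}$ is holomorphic on the ball $\|\ba\|_+<S/\sqrt K$. At $0$ it has the Taylor series of $f(\nabla)G(\bt+\ba)$. Move $\bc$ to $\bz$ and $\bc'$ to $\bz'$ along straight segments in the chart. The corresponding path of $\ba$ stays in the ball, and $G$ is holomorphic along it by Lemma~\ref{lem:charts}(iii). Analytic continuation gives \eqref{eq:pw}.
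\end{proof}

For a given degree $P\ge0$, we define
\[
W(S)=\frac{\sqrt K\,e^{\kappa S}}S\quad(d=3),\qquad W(S)=\frac{2^{1/4}e^{2\kappa S}}{P+1}\quad(d=2).
\]
Since $|\rho_t|\ge\|\bt\|_-\ge S/\sqrt K$, the last factor in \eqref{eq:moments} is at most $W(S)$ whenever $n>P$.

\subsection{Multipole and local expansions}
A \emph{chain} for a target $\bx$ is a sequence $\bc_0,\dots,\bc_m,\bc_{m+1}=\bx$ in $V$, with degrees $P_0,\dots,P_m$. Its \emph{length} is $\sum_k\dist(\bc_k,\bc_{k+1})$. A chain $\bc_0',\dots,\bc'_{m'},\bc'_{m'+1}=\by$ for a source, with degrees $P_k'$, is defined in the same way. The FMM approximates $G(\bx-\by)$ by one of three numbers.
\begin{itemize}
\item $G^{\rm mp}$: form the multipole expansion at $\bc'_{m'}$, pass it along the chain to $\bc_0'$ by M2M, and evaluate it at $\bx$.
\item $G^{\rm loc}$: form the local expansion at $\bc_0$, pass it along the chain to $\bc_m$ by L2L, and evaluate it at $\bx$.
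\item $G^{\rm m2l}$: pass the multipole expansion to $\bc_0'$, convert it by M2L to a local expansion at $\bc_0$, pass that to $\bc_m$, and evaluate it at $\bx$.
\end{itemize}

\begin{lemma}\label{lem:alg}
Let $f=\Pi_{P_0}T_{\bc_1-\bc_0}\cdots\Pi_{P_m}T_{\bx-\bc_m}1$ and $g=\Pi_{P'_0}T_{\bc'_0-\bc'_1}\cdots\Pi_{P'_{m'}}T_{\bc'_{m'}-\by}1$. Then
\[
G^{\rm mp}=g(\nabla)G(\bx-\bc_0'),\qquad G^{\rm loc}=f(\nabla)G(\bc_0-\by),\qquad G^{\rm m2l}=(fg)(\nabla)G(\bc_0-\bc_0').
\]
\end{lemma}

\begin{proof}
By Hobson's formula, the multipole terms of degree $n$ about $\bc$ are the functions $Y(\nabla)G(\cdot-\bc)$ with $Y\in\cH_n$. By Taylor's formula, re-expanding $F(\nabla)G(\cdot-\bc)$ about $\tilde\bc$ replaces the signature $F$ by $T_{\tilde\bc-\bc}F$. Hence the multipole expansion computed at $\bc_0'$ is $g(\nabla)G(\cdot-\bc_0')$.

Let $U$ solve $(\nabla^2+\kappa^2)U=0$ near $\bc$, and let $U_P$ be its local expansion of degree $P$. The local coefficients of degree $n$ determine, and are determined by, the numbers $Y(\nabla)U(\bc)$ with $Y\in\cH_n$. The function $\ba\mapsto(\Pi_PT_{\ba}1)(\nabla)U(\bc)$ is a local expansion of degree $P$. This is clear for $\kappa=0$ and follows from the Jacobi--Anger expansion for $\kappa>0$. For $n\le P$, applying $Y(\nabla)$ to it at $\ba=0$ gives $Y(\nabla)U(\bc)$. It therefore equals $U_P(\bc+\ba)$. Differentiating in $\ba$ gives
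\begin{equation}\label{eq:l2l}
F(\nabla)U_P(\bc+\ba)=(\Pi_PT_{\ba}F)(\nabla)U(\bc)
\end{equation}
for every polynomial $F$. Apply \eqref{eq:l2l} at $\bc_m,\dots,\bc_0$ in turn. It shows that a field $U$ expanded at $\bc_0$ contributes $f(\nabla)U(\bc_0)$ at the target.
\end{proof}

\begin{theorem}[Multipole and local expansions, M2M and L2L]\label{thm:one}
Under Assumption~\ref{ass}, fix a chart of distortion $K$, and let $\kappa\ge0$, $P\ge0$ and $\theta_1=Kr/R<1$. Suppose that the source chain has length at most $r$ and degrees at least $P$, and that $\dist(\bx,\bc_0')\ge R$. Then
\begin{equation}\label{eq:one}
|G(\bx-\by)-G^{\rm mp}|\le W(R)\frac{\theta_1^{P+1}}{1-\theta_1}.
\end{equation}
The same bound holds for $G^{\rm loc}$ if the target chain has length at most $r$ and degrees at least $P$, and $\dist(\by,\bc_0)\ge R$. One may take $K=\Lambda(L)$ in the chart \eqref{eq:minty}, and $K=\chi(L)$ in the chart $\Re\bz$.
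\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:pw} and~\ref{lem:alg}, the error equals $\langle e^{\bxi\cdot(\bc_0'-\by)}-g\rangle_{\bt}$ with $\bt=\bx-\bc_0'$. Lemma~\ref{lem:chain} applies with $A=\sqrt Kr$. For $\kappa=0$, it shows in particular that the integrand vanishes at the origin. By \eqref{eq:moments}, the error is at most
\[
\sum_{n>P}\frac{(\sqrt Kr)^n}{n!}\int\lambda^n\dd|\nu_t|\le W(R)\sum_{n>P}\theta_1^n .
\]
The local case is identical, with $\bt=\bc_0-\by$.
\end{proof}

For $d=3$, $\kappa=0$ and $\Phi=\Re$, the bound \eqref{eq:one} is exactly \eqref{eq:old}, now without the restriction $L<1$ or the componentwise structure.

\subsection{The M2L operator}

\begin{theorem}[M2L]\label{thm:m2l}
Under Assumption~\ref{ass}, fix a chart of distortion $K$, and let $\kappa\ge0$ and $P\ge0$. Suppose that both chains have length at most $r$ and that
\[
\dist(\bx,\bc_0')\ge R,\qquad\dist(\by,\bc_0)\ge R,\qquad\dist(\bc_0,\bc_0')\ge D,\qquad\theta_1=Kr/R<1 .
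\]
\begin{enumerate}
\item[(i)] If $\theta_2=2Kr/D<1$ and all degrees are at least $P$, then
\[
|G(\bx-\by)-G^{\rm m2l}|\le2W(R)\frac{\theta_1^{P+1}}{1-\theta_1}+W(D)\frac{\theta_2^{2P+2}}{1-\theta_2}.
\]
\item[(ii)] Let $R<D\le R+Kr$, with no condition on $\theta_2$. If the local degrees equal $P$ and the multipole degrees are at least $P'\ge P$, then
\[
|G(\bx-\by)-G^{\rm m2l}|\le W(R)\frac{\theta_1^{P+1}}{1-\theta_1}+\frac DRe^{\kappa R}\,W(D)\Bigl(\frac{Kr}{D-R}\Bigr)^P\frac{\theta_1^{P'+1}}{1-\theta_1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bt=\bc_0-\bc_0'$, $E=e^{\bxi\cdot(\bx-\bc_0)}-f$, $E'=e^{\bxi\cdot(\bc_0'-\by)}-g$ and $b=Kr/D$. In case (i), \eqref{eq:pw} applies to each of the four terms of $EE'$. Writing $G=G(\bx-\by)$, we obtain
\[
G-G^{\rm m2l}=(G-G^{\rm loc})+(G-G^{\rm mp})-\langle EE'\rangle_{\bt}.
\]
Theorem~\ref{thm:one} bounds the first two terms. By \eqref{eq:chain} and \eqref{eq:moments},
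\[
|\langle EE'\rangle_{\bt}|\le W(D)\sum_{n,l>P}\binom{n+l}nb^{n+l}\le W(D)\sum_{k\ge2P+2}(2b)^k .
\]

In case (ii), $Kr<D$, so \eqref{eq:pw} gives $G^{\rm loc}-G^{\rm m2l}=\langle fE'\rangle_{\bt}$. Take $\vartheta=(D-R)/(Kr)$ in Lemma~\ref{lem:chain}, so that $1-\vartheta b=R/D$. Since $\sqrt Kr<R$,
\[
|\langle fE'\rangle_{\bt}|\le\frac{e^{\kappa R}W(D)}{\vartheta^P}\sum_{n>P'}\sum_{l\ge0}\binom{n+l}nb^n(\vartheta b)^l
=\frac{e^{\kappa R}W(D)}{\vartheta^P}\sum_{n>P'}\frac{b^n}{(1-\vartheta b)^{n+1}} .
\]
The last sum equals $\frac DR\sum_{n>P'}\theta_1^n$. Adding the bound for $G-G^{\rm loc}$ completes the proof.
\end{proof}

\section{The multi-level algorithm}\label{sec:tree}

\subsection{Tree structure}
We build an adaptive quadtree or octree on the images of the points under $\Phi$. The expansion center of a box is the preimage of its midpoint. For \eqref{eq:minty}, it can be found by the contraction in the proof of Lemma~\ref{lem:charts}. The chart has no other role, and the expansions and translation formulas are unchanged.

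Fix an integer $q\ge1$. With the usual interaction lists and a buffer of $q$ boxes, each source--target pair is treated in exactly one of the following ways:
\begin{enumerate}
\item directly;
\item by $G^{\rm mp}$ or $G^{\rm loc}$, through a box of width $w$ that contains one point and is at distance at least $qw$ from the other;
\item by $G^{\rm m2l}$, through two boxes of equal width $w$ at distance at least $qw$ from each other.
\end{enumerate}
These distances are measured in the maximum norm of the chart.

\subsection{Determining the expansion degrees}
Let $r=\sqrt d\,w/2$. The centers of the nested boxes containing a point form a chain of length at most $\sum_{k=1}^m2^{-k}r+2^{-m}r=r$. We may take $R=(q+\frac12)w$ and $D=(q+1)w$, so that
\begin{equation}\label{eq:thetas}
\theta_1=\frac{K\sqrt d}{2q+1},\qquad\theta_2=\frac{K\sqrt d}{q+1},\qquad\frac{Kr}{D-R}=K\sqrt d,\qquad \frac DR\le\frac43 .
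\end{equation}
Substituting these values in Theorems~\ref{thm:one} and~\ref{thm:m2l} gives the following result, for a tree of any depth.

\begin{corollary}\label{cor}
Consider a pair treated through a box of width $w$.
\begin{enumerate}
\item[(i)] If $q+1>K\sqrt d$ and all degrees are at least $P$, its error is at most
\[
\frac{2W(R)+W(D)}{1-\theta_2}\max\{\theta_1,\theta_2^2\}^{P+1}.
\]
\item[(ii)] If $2q+1>K\sqrt d$, the local degree is $P$, and the multipole degree is at least $P\bigl(1+\log(K\sqrt d)/\log(1/\theta_1)\bigr)$, its error is at most
\[
\bigl(W(R)+\tfrac43e^{\kappa R}W(D)\bigr)\frac{\theta_1^{P+1}}{1-\theta_1}.
\]
\end{enumerate}
\end{corollary}

For $K=q=1$ and $d=3$, part (i) gives the factor $3/4$ known for the real Laplace FMM \cite{PSS,WK}. To guarantee a fixed factor as $L$ grows, one takes $q$ proportional to $K$. An M2L list contains at most $(4q+2)^d$ boxes. This bound is $\cO(L^d)$ for the chart \eqref{eq:minty} and $\cO(L^{2d})$ for the real parts.

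\section{The 3-D Helmholtz point-and-shoot method}\label{sec:ps}

\subsection{Translation operators}
In this section $d=3$ and $\kappa>0$. Consider a translation with offset $\bt$, and let $P\ge1$ be the larger of its input and output degrees. Let $\mu_P$ be the probability measure on $\Sph$ that is uniform in the azimuth and given by the $\lfloor2.5P\rfloor$-point Gauss--Legendre rule in the cosine of the polar angle. Define
\[
\cG_nF(\bom)=(2n+1)\int_\Sph Z_n(\bom\cdot\bv)F(\bv)\dd\mu_P(\bv).
\]

The method of \cite[Section 5.3]{GGHRW} first rotates $\bt$ onto the third axis. It then samples the input expansion $U$ on a real sphere of radius $b$ about the new center. For M2L and L2L, the output term of degree $n$ is $j_n(\kappa\rho)\tilde U^{(n)}(\bom)$, where
\begin{equation}\label{eq:ps}
\tilde U^{(n)}=\frac{j_n(\kappa b)\,\cG_n\bigl(U(b\,\cdot)\bigr)+\kappa j_n'(\kappa b)\,\cG_n\bigl(\partial_bU(b\,\cdot)\bigr)}{j_n(\kappa b)^2+\kappa^2j_n'(\kappa b)^2}.
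\end{equation}
The result is then rotated back. The M2M formula is not written out in \cite{GGHRW}. Since $h_n$ has no real zeros, no derivative is needed, and we take the output term $h_n(\kappa\rho)\,\cG_n(U(b\,\cdot))/h_n(\kappa b)$. The radius $b$ is not fixed in \cite{GGHRW}, and we specify it below.

Two complex rotations that take $\bt$ to the axis differ by a rotation about that axis, possibly composed with $\operatorname{diag}(1,-1,-1)$. Both commute with $\cG_n$ on each $\cH_l$. We may therefore analyze the method in the frame given by $Q_t$.

The quadrature introduces an aliasing error. We measure it in the norm of exponential type
\[
\tn f_A=\sup_{\lambda\ge\kappa}e^{-\lambda A}\|f\|_\lambda .
\]
Put $\gamma=\sqrt K$. Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:type}
\tn{T_{\ba}f}_{A+\|\ba\|_+}\le\tn f_A,\qquad\tn{\Pi_Pf}_A\le\tn f_A,\qquad\tn{f\circ Q_t^{\pm1}}_{\gamma A}\le\tn f_A .
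\end{equation}

\begin{lemma}[Aliasing]\label{lem:alias}
Let $\bt\neq0$ be a difference of points of $V$, and let $A>0$ and $\beta>\sqrt K$. In each of the following cases there is a linear map $\cE$ with the stated property.
\begin{enumerate}
\item[(i)] For M2M with $b=\beta A>|\rho_t|$, let $f$ be the exactly translated signature. The computed signature is the truncation of $f$ plus $\cE f$.
\item[(ii)] For L2L with $b=A/\beta$, or M2L with $b=A/\beta<|\rho_t|$, let $\tilde U$ be the output and $\bc$ its center. Then $f(\nabla)\tilde U(\bc)=(f+\cE f)(\nabla)U(\bc)$ for every $f$ of degree at most the output degree. The right side is summed by degrees.
\end{enumerate}
In both cases, with $C$ depending only on $K$ and $\beta$,
\begin{equation}\label{eq:alias}
\tn{\cE f}_A\le C(\kappa+\kappa^{-1})^2e^{C\kappa A}P^4\Bigl(\frac{K^{5/2}}{\beta^3}\Bigr)^P\tn f_A .
\end{equation}
\end{lemma}

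\begin{proof}
We work in the rotated frame. By \eqref{eq:type}, it suffices to assume $\tn f_{\gamma A}\le1$ there and to bound $\tn{\cE f}_{A/\gamma}$. Take $\lambda=\kappa+n/(\gamma A)$ in the definition of the norm. The first inequality in \eqref{eq:Z} and Stirling's bound give
\begin{equation}\label{eq:coef}
[f^{(n)}]\le3\sqrt{n+1}\,e^{\gamma\kappa A}\frac{(\gamma\kappa A)^n}{(2n-1)!!}.
\end{equation}
The measure $\mu_P$ integrates polynomials of degree at most $5P-2$ exactly. Put $M=4P-1$. If $n\le P$ and $l<M$, then $\cG_n$ on $\cH_l$ and $\cG_l$ on $\cH_n$ are the exact projections. By \eqref{eq:repro}, $[Z_n(\bv\cdot{}\cdot{})]=1$ for $\bv\in\Sph$, so in all cases
\begin{equation}\label{eq:gauss}
[\cG_nF]\le(2n+1)\max_\Sph|F| .
\end{equation}
Let $x=\kappa b$. Below, sums over $n$ run up to the output degree. The conditions on $b$ ensure that the expansion of $U$ about the new center converges on the sampling sphere.

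(i) By \eqref{eq:hobson}, $U(b\bom)=\kappa\sum_li^{l+1}h_l(x)f^{(l)}(\bom)$. Hence
\[
(\cE f)^{(n)}=\frac1{i^nh_n(x)}\,\cG_n\sum_{l\ge M}i^lh_l(x)f^{(l)} .
\]
By \eqref{eq:hbound} and \eqref{eq:coef},
\[
\sum_{l\ge M}x|h_l(x)|\,[f^{(l)}]\le3e^{x+\gamma\kappa A}\sum_{l\ge M}\sqrt{l+1}\,(\gamma/\beta)^l\le Ce^{C\kappa A}P(\gamma/\beta)^M .
\]
By \eqref{eq:hbound} and \eqref{eq:Z},
\[
\sum_n(2n+1)\frac{Z_n(\lambda/\kappa)}{x|h_n(x)|}\le\sum_{n\le P}(2n+1)\frac{(\lambda b)^n}{n!}\le(2P+1)(\gamma\beta)^Pe^{\lambda A/\gamma}.
\]
By \eqref{eq:gauss}, $\|\cE f\|_\lambda$ is at most the product of these two bounds. Since $(\gamma\beta)^P(\gamma/\beta)^M=(\beta/\gamma)(\gamma^5/\beta^3)^P$, we obtain \eqref{eq:alias}.

(ii) Write $U(\rho\bom)=\sum_lj_l(\kappa\rho)U^{(l)}(\bom)$ about the new center. For a polynomial $F$,
\[
F(\nabla)U(\bc)=\sum_li^{-l}\int_\Sph F^{(l)}U^{(l)}\dd\mu .
\]
This holds for plane waves by the Jacobi--Anger expansion, and hence for each term of $U$ by superposition. Formula \eqref{eq:ps} says that $\tilde U^{(n)}=\sum_lm_{nl}\cG_nU^{(l)}$. Moreover,
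\[
\int f^{(n)}\,\cG_nU^{(l)}\dd\mu=\int f^{(n)}U^{(l)}\dd\mu_P=\int(\cG_lf^{(n)})\,U^{(l)}\dd\mu .
\]
Since $m_{nn}=1$, the claimed identity holds with
\[
(\cE f)^{(l)}=\sum_ni^{l-n}m_{nl}\,\cG_lf^{(n)}\quad(l\ge M),\qquad(\cE f)^{(l)}=0\quad(l<M).
\]
By \eqref{eq:Z}, $(2l+1)a_lZ_l(\lambda/\kappa)\le(\lambda b)^l/l!$. Thus \eqref{eq:mbound} and \eqref{eq:gauss} give
\[
\|\cE f\|_\lambda\le C(\kappa+\kappa^{-1})^2e^{2x}\sum_{n\le P}\frac{[f^{(n)}]}{a_n}\sum_{l\ge M}(l+1)\frac{(\lambda b)^l}{l!}.
\]
By \eqref{eq:coef}, the first sum is at most $Ce^{\gamma\kappa A}P^{5/2}(\gamma\beta)^P$. Since $\lambda b=(\gamma/\beta)(\lambda A/\gamma)$, the second is at most $CP(\gamma/\beta)^Me^{\lambda A/\gamma}$. This proves \eqref{eq:alias}.
\end{proof}

\subsection{Full algorithm}
Let $w_\ell$ be the box width at level $\ell$ of the tree in Section~\ref{sec:tree}, and put $A_\ell=\sqrt{3K}\,w_\ell/2$. As is usual for the Helmholtz kernel, the degree $P_\ell\ge1$ may vary with the level. We assume that $P_{\ell+1}\le P_\ell$.

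\begin{theorem}[Point-and-shoot FMM]\label{thm:ps}
Under Assumption~\ref{ass}, let $d=3$ and $\kappa>0$, fix a chart of distortion $K$, and let $q+1>K\sqrt3$. With $\theta_1,\theta_2$ as in \eqref{eq:thetas}, choose
\[
\max\{\theta_1,\theta_2^2\}<\theta<1,\qquad\beta^3>K^{5/2}/\theta .
\]
Perform every translation by the point-and-shoot method. If the output box is at level $\ell$, use the radius $\beta A_\ell$ for M2M and $A_\ell/\beta$ for M2L and L2L. Then there is $C=C(K,q,\theta,\beta)$ with the following property. If a pair $(\bx,\by)$ is treated through a box at level $\ell_0$, and the sum over the levels of the tree
\[
\varepsilon:=(\kappa+\kappa^{-1})\sum_{\ell\ge\ell_0}e^{C\kappa w_\ell}\theta^{P_\ell/2}
\]
is at most $1/C$, then the computed value differs from $G(\bx-\by)$ by at most $C\varepsilon^2/w_{\ell_0}$.
\end{theorem}

\begin{proof}
Renumber the levels so that $\ell_0=0$. The constants $C_1,C_2,C_3$ below depend only on $K,q,\theta,\beta$. We have $\beta>\sqrt K$. The offsets satisfy $|\rho_t|\le A_\ell$ for M2M and $|\rho_t|>2A_\ell$ for M2L, so Lemma~\ref{lem:alias} applies to every translation. For a translation between levels $k$ and $k+1$, or an M2L at level $k$, the factor in \eqref{eq:alias} is at most
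\[
\delta_k=C_1(\kappa+\kappa^{-1})^2e^{C_1\kappa w_k}\theta^{P_k}.
\]
We take $C_1\ge1$ and $C\ge C_1$. Then $\theta^{P_k}\le\delta_k$ and $\sum_k\delta_k\le1$.

We first bound the computed signatures. Put $f_{m+1}=g_{m'+1}=1$ and
\[
f_k=\Pi_{P_k}T_{\bc_{k+1}-\bc_k}(f_{k+1}+\cE f_{k+1}),\qquad g_k=(\Pi_{P_k}+\cE)\,T_{\bc_k'-\bc'_{k+1}}g_{k+1}.
\]
Here $\cE$ is the aliasing map of the corresponding translation. It is zero at the leaf steps, which involve no quadrature. By Lemma~\ref{lem:alias} and \eqref{eq:l2l}, the formulas for $G^{\rm mp}$ and $G^{\rm loc}$ in Lemma~\ref{lem:alg} hold with $g_0$ and $f_0$. The value computed through M2L is
\begin{equation}\label{eq:out}
(f_0g_0)(\nabla)G(\bc_0-\bc_0')+\langle(\cE f_0)g_0\rangle_{\bc_0-\bc_0'}.
\end{equation}
The sum over degrees in the second term may be taken inside the integral because of \eqref{eq:expmom} below.

The offset between levels $k$ and $k+1$ has Lie norm at most $A_k-A_{k+1}$. The offset from a leaf center at level $k$ to its point has Lie norm at most $A_k$. By \eqref{eq:type} and induction from the leaves, $\tn{f_k}_{A_k}$ and $\tn{g_k}_{A_k}$ are at most $\prod_j(1+\delta_j)<3$. Define the local defects
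\[
\Delta_k=T_{\bc_{k+1}-\bc_k}f_{k+1}-f_k,\qquad\Delta'_k=T_{\bc'_k-\bc'_{k+1}}g_{k+1}-g_k .
\]
Each is a truncation tail minus an aliasing term. By Lemma~\ref{lem:norm}(iii), for $0<\vartheta\le1$,
\begin{equation}\label{eq:defect}
\|\Delta_k\|_\lambda,\ \|\Delta_k'\|_\lambda\le3(\vartheta^{P_k}+\delta_k)e^{\lambda A_k/\vartheta}.
\end{equation}

Next, we telescope the numbers $(f_kg_j)(\nabla)G(\bc_k-\bc_j')$ in both indices. This gives
\begin{equation}\label{eq:tele}
G(\bx-\by)-(f_0g_0)(\nabla)G(\bc_0-\bc_0')
=\sum_k\langle\Delta_k\rangle_{\bc_k-\by}+\sum_j\langle\Delta_j'\rangle_{\bx-\bc_j'}-\sum_{k,j}\langle\Delta_k\Delta_j'\rangle_{\bc_k-\bc_j'} .
\end{equation}
The use of \eqref{eq:pw} in each term is justified by $\theta_2<1$ and by the separations
\begin{align*}
\dist(\bc_k,\by),\ \dist(\bx,\bc_k')&\ge qw_0+\tfrac12w_k\ge(q+\tfrac12)w_k=:S_k,\\
\dist(\bc_k,\bc_j')&\ge qw_0+\tfrac12(w_k+w_j)\ge\tfrac12(q+1)(w_k+w_j)=:S_{kj}.
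\end{align*}
Note that $\gamma A_k/S_k=\theta_1$ and $\gamma(A_k+A_j)/S_{kj}=\theta_2$. Every offset in \eqref{eq:tele} has $|\rho_t|\ge qw_0/\gamma$. With $S$ the corresponding separation, summing \eqref{eq:moments} gives
\begin{equation}\label{eq:expmom}
\int e^{\lambda B}\dd|\nu_t|\le\frac{\gamma e^{\kappa S}}{qw_0(1-\gamma B/S)},\qquad0\le B<S/\gamma .
\end{equation}

For the single sums in \eqref{eq:tele}, take $\vartheta=\theta>\theta_1$ in \eqref{eq:defect}. By \eqref{eq:expmom}, the $k$th term is at most $C_2e^{C_2\kappa w_k}\delta_k/w_0$. For the double sum, take $\vartheta=\sqrt\theta>\theta_2$, so that $\vartheta^{P_k}+\delta_k\le2\sqrt{\delta_k}$. The $(k,j)$ term is then at most
\[
C_3e^{C_3\kappa(w_k+w_j)}\sqrt{\delta_k\delta_j}\,/w_0 .
\]
The integrand in the second term of \eqref{eq:out} is at most $9\delta_0e^{2\lambda A_0}$, so that term obeys the same bound with $k=j=0$. For $C$ large enough, all these bounds sum to at most $C\varepsilon^2/w_0$. For $G^{\rm mp}$ and $G^{\rm loc}$, the error is one of the two single sums.
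\end{proof}

\begin{remark}
For real points and $q=1$, the choice $\beta=1.11$ admits every $\theta\in(3/4,1)$. The sampling spheres are then close to the circumscribed spheres of the boxes. The factor $\kappa+\kappa^{-1}$ arises because \eqref{eq:ps} adds values to derivatives, and it equals $2$ when lengths are measured in units of $1/\kappa$. In those units, on a tree with $n_{\rm lev}$ levels, degrees $P_\ell=\cO(\kappa w_\ell+\log(n_{\rm lev}/\epsilon))$ give an error of at most $\epsilon/w_{\ell_0}$ for $0<\epsilon\le1/2$.
\end{remark}

\section{Examples and lower bounds}

Throughout this section, $\kappa=0$ and $\psi(\bp)=Lp_1\be_1$, so that $V$ is a real linear space. We write $\Lambda=\Lambda(L)$ and $\zeta_\pm(\bz)=z_1\pm iz_2$. The vectors $\bz^\pm=(1+iL)\be_1\pm\sqrt{1+L^2}\,\be_2$ lie in $V$ and satisfy
\begin{equation}\label{eq:ext}
\frac{\zeta_+(\bz^+)}{\zeta_+(\bz^-)}=\frac{\zeta_-(\bz^-)}{\zeta_-(\bz^+)}=\frac{1+i\Lambda}{1-i/\Lambda}=i\Lambda .
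\end{equation}

\subsection{Optimality of the tree coordinates}

\begin{theorem}\label{thm:opt}
Let $d\in\{2,3\}$, let $\Phi:V\to\R^d$ be any bi-Lipschitz map, and let $0<\varrho'<\varrho<1$. There are distinct $\bc,\bx,\by\in V$ with $|\Phi(\by)-\Phi(\bc)|\le\varrho|\Phi(\bx)-\Phi(\bc)|$ for which the degree-$P$ multipole expansion about $\bc$ satisfies
\[
\limsup_{P\to\infty}|G(\bx-\by)-G^{\rm mp}|^{1/P}\ge\Lambda\varrho' .
\]
\end{theorem}

\begin{proof}
By Rademacher's theorem, $\Phi$ is differentiable at some $\bc$, and its derivative is injective. By the symmetry of \eqref{eq:ext}, we may assume that $|\Phi'(\bc)\bz^+|\le|\Phi'(\bc)\bz^-|$. For small $s>0$, the points $\bx=\bc+s\bz^-$ and $\by=\bc+s\varrho'\bz^+$ satisfy the distance condition. The multipole series is the Taylor series of $\alpha\mapsto G(\bx-\bc-\alpha(\by-\bc))$, evaluated at $\alpha=1$. By \eqref{eq:ext}, the squared complex length of the argument is a nonzero multiple of $(1-i\Lambda\varrho'\alpha)(1+i\varrho'\alpha/\Lambda)$. The radius of convergence is therefore $1/(\Lambda\varrho')$. Each term of the series is a difference of consecutive errors, so the claim follows from the Cauchy--Hadamard formula.
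\end{proof}

\subsection{The second convergence factor}
Let $d=2$. We take $\bc_0'=0$, $\bc_0=\bt$, $\by=\bv$ and $\bx=\bt-\bv$, with $\bt,\bv\in V$, $\bt\neq0$, and all degrees equal to $P$. Put $b_\pm=\zeta_\pm(\bv)/\zeta_\pm(\bt)$.

\begin{lemma}\label{lem:lower}
If $4b_+^2\ne1$, $|b_-|<1$ and $|b_-|/(1-|b_-|)<4|b_+|^2$, then
\[
\limsup_{P\to\infty}|G(\bx-\by)-G^{\rm m2l}|^{1/P}\ge4|b_+|^2 .
\]
\end{lemma}

\begin{proof}
Since $\rho^2=\zeta_+\zeta_-$, Lemma~\ref{lem:alg} gives $G^{\rm m2l}=G(\bt)+\frac12(s_P(b_+)+s_P(b_-))$, where
\[
s_P(b)=\sum_{\substack{0\le n,l\le P\\ n+l\ge1}}\frac{(n+l-1)!}{n!\,l!}\,b^{n+l}.
\]
Let $d_P=P(s_P-s_{P-1})$ and $u_P=\sum_{l=0}^P\binom{P+l}lb^l$. Counting terms and using Pascal's rule, we find
\[
d_P=2b^Pu_{P-1}+\tfrac12\tbinom{2P}Pb^{2P},\qquad(1-b)u_P-u_{P-1}=\tbinom{2P}Pb^P(\tfrac12-b).
\]
Combining the two identities gives
\[
(1-b)d_{P+1}-b\,d_P=\binom{2P}Pb^{2P+1}\Bigl(\frac12-2b^2-\frac{b(1-b)}{P+1}\Bigr).
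\]
Hence $\limsup|d_P(b_+)|^{1/P}\ge4|b_+|^2$. On the other hand, $|d_P(b_-)|\le2(|b_-|/(1-|b_-|))^P$. Up to sign, the difference of consecutive errors is $(d_P(b_+)+d_P(b_-))/(2P)$, and the claim follows.
\end{proof}

We apply the lemma twice. First, use the chart \eqref{eq:minty}, in which $\bz^+$ and $\bz^-$ have equal length. Let $\bv$ and $\bt$ be their positive multiples of chart lengths $r$ and $D>2r$, and let $R=D-r$. Then $b_+=i\Lambda r/D$ and $|b_-|=r/(\Lambda D)$. Thus $4b_+^2=-\theta_2^2$ and $|b_-|/(1-|b_-|)\le\theta_1$. The factor $\theta_2^2$ in Theorem~\ref{thm:m2l}(i) is therefore attained in this configuration whenever it exceeds $\theta_1$.

Second, use the real-part tree with $L=3/4$, $q=1$ and boxes of unit width. Here $\theta_1=\chi(3/4)\sqrt2/3<0.99$, so the criterion of \cite[Section 6.3]{GGHRW} is met. Take $\bt=(0,2)$ and $\bv=\frac12(1+iL,1)$, which puts the source and the target at corners of two well-separated boxes. Then $\zeta_+(\bv)=\frac12+\frac78i$ and $\zeta_-(\bv)=\frac12-\frac18i$, so
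\[
4|b_+|^2=\frac{65}{64}>1,\qquad|b_-|=\frac{\sqrt{17}}{16}<\frac13 .
\]
The error of the algorithm is unbounded as $P\to\infty$, even in exact arithmetic. The same holds when $\bv$ is moved slightly into the box. This does not contradict the M2L theorem of \cite{GGHRW}, whose input is untruncated. Corollary~\ref{cor}(ii) restores convergence on the same tree.

\section{Discussion and Conclusion}

We have shown that the complex-coordinate FMM converges geometrically for cocoercive deformations of any slope, provided that the buffer is large enough. The best worst-case loss in the convergence factor of an expansion is $L+\sqrt{1+L^2}$, and a linear change of the tree coordinates achieves it. The estimates account for all truncations in the multi-level algorithm. For the stated sampling radii, they also account for the quadrature in the 3-D Helmholtz translations.

Three limitations remain. The analysis is in exact arithmetic, so it does not address the cancellation observed at high frequency in \cite{GGHRW}. It requires the centers to lie on $V$, and so does not cover the averaged centers proposed there for unknown $\psi$. Finally, the factors that are exponential in $\kappa w$ lead to degrees that grow linearly with the box size in wavelengths, but we have not determined the best constant in that growth.

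\begin{thebibliography}{99}
\bibitem{AP} S. Amini and A. Profit, Analysis of the truncation errors in the fast multipole method for scattering problems, \emph{J. Comput. Appl. Math.} 115 (2000), 23--33.
\bibitem{BH} J.-B. Baillon and G. Haddad, Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones, \emph{Israel J. Math.} 26 (1977), 137--150.
\bibitem{BFP} A.-S. Bonnet-Ben Dhia, L. M. Faria and C. P\'erez-Arancibia, A complex-scaled boundary integral equation for time-harmonic water waves, \emph{SIAM J. Appl. Math.} 84 (2024), 1532--1556.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{CC} Q. Carayol and F. Collino, Error estimates in the fast multipole method for scattering problems. Part 2: Truncation of the Gegenbauer series, \emph{ESAIM: M2AN} 39 (2005), 183--221.
\bibitem{EGHJR} C. L. Epstein, L. Greengard, J. Hoskins, S. Jiang and M. Rachh, Complex scaling for the Helmholtz equation with Dirichlet boundary conditions in a perturbed half-space, \emph{SIAM J. Numer. Anal.} 64 (2026), 510--536.
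\bibitem{GGHRW} T. Goodwill, L. Greengard, J. Hoskins, M. Rachh and Y. Wang, Fast multipole method with complex coordinates, arXiv:2509.05458.
\bibitem{GHRW} L. Greengard, J. Huang, V. Rokhlin and S. Wandzura, Accelerating fast multipole methods for the Helmholtz equation at low frequencies, \emph{IEEE Comput. Sci. Eng.} 5 (1998), 32--38.
\bibitem{GR} L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, \emph{J. Comput. Phys.} 73 (1987), 325--348.
\bibitem{Hob} E. W. Hobson, \emph{The Theory of Spherical and Ellipsoidal Harmonics}, Cambridge University Press, 1931.
\bibitem{Kel} O. D. Kellogg, On bounded polynomials in several variables, \emph{Math. Z.} 27 (1928), 55--64.
\bibitem{KSC} S. Koc, J. Song and W. C. Chew, Error analysis for the numerical evaluation of the diagonal forms of the scalar spherical addition theorem, \emph{SIAM J. Numer. Anal.} 36 (1999), 906--921.
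\bibitem{LLQ} W. Lu, Y. Y. Lu and J. Qian, Perfectly matched layer boundary integral equation method for wave scattering in a layered medium, \emph{SIAM J. Appl. Math.} 78 (2018), 246--265.
\bibitem{Meng2} W. Meng, Explicit error bound of the fast multipole method for scattering problems in 2-D, arXiv:1806.08512.
\bibitem{Meng3} W. Meng, Error bound of the multilevel fast multipole method for 3-D scattering problems, \emph{Numer. Methods Partial Differential Equations} 40 (2024), e23148.
\bibitem{Min} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.
\bibitem{Mor} M. Morimoto, \emph{Analytic Functionals on the Sphere}, American Mathematical Society, 1998.
\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, \url{https://dlmf.nist.gov/}.
\bibitem{PSS} H. G. Petersen, E. R. Smith and D. Soelvason, Error estimates for the fast multipole method. II. The three-dimensional case, \emph{Proc. Roy. Soc. London Ser. A} 448 (1995), 401--418.
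\bibitem{Rok} V. Rokhlin, Diagonal forms of translation operators for the Helmholtz equation in three dimensions, \emph{Appl. Comput. Harmon. Anal.} 1 (1993), 82--93.
\bibitem{WK} M. Wala and A. Kl\"ockner, On the approximation of local expansions of Laplace potentials by the fast multipole method, arXiv:2008.00653.
\bibitem{WH} C. A. White and M. Head-Gordon, Rotating around the quartic angular momentum barrier in fast multipole method calculations, \emph{J. Chem. Phys.} 105 (1996), 5061--5067.
\end{thebibliography}

\end{document}
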